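\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=purple,citecolor=teal]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\frS}{\mathfrak{S}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\br}{\bm{r}}
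\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bs}{\bm{s}}
\newcommand{\be}{\bm{e}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\GP}{GP}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\plim}{p-lim}

\begin{document}

\title{A Short Proof of the Mean-Field Limit of Stochastic Gradient Flow\\via a Limiting Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient flow (SGF) is a diffusion model of multi-pass stochastic gradient descent.
Nishiyama and Imaizumi proved that, when the sample size and the dimension grow proportionally, the empirical distribution of its coordinates converges to the solution of a dynamical mean-field theory (DMFT) equation.
The existing proofs pass through approximate message passing, a discretized DMFT system, and a continuum limit of correlation and response functions.
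We give a proof that needs none of these.
A solution of the DMFT equation is itself an SGF, in which the data matrix is replaced by a bounded operator between two $L^2$ spaces.
One Euler estimate therefore applies both before and after the limit, and only finitely many matrix multiplications remain to be compared.
We prove this comparison in full, including universality over sub-Gaussian data.
The same operator gives existence and uniqueness for the DMFT equation on every time interval, so the theorem holds without its short-time restriction.
\end{abstract}

\tableofcontents

\section{Introduction}

Multi-pass stochastic gradient descent (SGD) visits each training sample many times, so its iterates depend on the data in a complicated way.
When the sample size $n$ and the dimension $d$ are large and comparable, dynamical mean-field theory (DMFT) summarizes this dependence by two low-dimensional processes with memory.
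\citet{ccm} made this description rigorous for gradient flow.
\citet{ni} and, independently, \citet{fw} did so for \emph{stochastic gradient flow} (SGF), the diffusion that matches the leading mean and covariance of small-batch updates.

Both proofs for SGF follow the route of \citet{ccm}. Their length has two sources:
\begin{enumerate}
\item The discretized flow is rewritten as an approximate message passing (AMP) iteration. Its state evolution is quoted from the literature and then matched with a discretized DMFT system.
\item The correlation and response functions of that system must be shown to converge as the step size vanishes. This requires contraction estimates for the DMFT map and discretization estimates for each response process.
\end{enumerate}

We avoid both steps by giving the data matrix itself a limit, a bounded operator $A=W+V^*$ made of two Gaussian maps.
Such operators come from the theory of wide neural networks \citep{yl,resnets,mup}; Appendix~\ref{app:related} lists what we borrow.
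The contributions are as follows.
\begin{description}
\item[The DMFT equation as an SGF.] We show that the effective processes solve the SGF equation with $A$ in place of the data matrix. Response functions are needed only to check this identity. The rest of the convergence proof is a Lipschitz estimate and a comparison of finitely many multiplications.
\item[A self-contained comparison.] No state evolution or universality theorem is assumed. Universality comes from one deterministic bound on derivatives, with no moment expansion, delocalization, or leave-one-out argument.
\item[All time horizons.] We prove that the DMFT system of \citet{ni} is well posed on every interval, which their paper leaves open.
\end{description}

\begin{table}[h]
\caption{Ingredients of the convergence proofs for SGF.}
\centering\small
\begin{tabular}{l|ccc}
\toprule
& \citet{ni} & \citet{fw} & This paper\\
\midrule
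Quoted AMP theorem & yes & yes & no\\
Discretized DMFT system & yes & yes & no\\
Contraction of the DMFT map & yes & yes & no\\
Time horizon & $T\le T_*$ & any $T$ & any $T$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of an $m\times m$ matrix.
For random variables, $\|\cdot\|_p$ is the $L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product.
Bold symbols have $d$ or $n$ rows. For them, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ average over rows, as in $\|\bu\|^2=d^{-1}\sum_j|u_j|^2$.
The empirical law of the rows is $\hat\sfP$, the law of a random variable is $\sfP$, and $\mathsf W_p$ is the Wasserstein distance.
Operators act separately on each of the $m$ components.
Constants $C$ may change between lines and never depend on $n$, $d$, or a step size.

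\section{Setup}

\paragraph{Stochastic gradient flow.}
Fix $m\ge1$, a temperature $\tau\ge0$, and maps $h_t\colon\R^m\to\R^m$ and $\ell_t\colon\R^m\times\R\to\R^m$, which are applied row by row.
The data are a matrix $\bX\in\R^{n\times d}$ with rows $\bx_i$, a noise vector $\bz\in\R^n$, and a starting point $\btheta^0\in\R^{d\times m}$.
With $\delta_n=n/d$ and a Brownian motion $\bB$ in $\R^n$, the SGF is
\[
\mathrm d\btheta^t=-\Big(h_t(\btheta^t)+\frac1{\delta_n}\bX^\top\ell_t(\br^t;\bz)\Big)\de t-\sqrt{\frac{\tau}{\delta_n}}\sum_{i=1}^n\bx_i\,\ell_t(r_i^t;z_i)^\top\de B_i^t,\qquad \br^t=\bX\btheta^t.
\]
This is the equation of \citet{ni} after the harmless change $\bB\mapsto-\bB$.
For the averaged inner products, the adjoint of $\bX$ is $\bX^*=\delta_n^{-1}\bX^\top$. Setting $\sigma_n=\sqrt{\tau\delta_n}$, we can write the SGF as
\begin{equation}\label{eq:sgf}
\btheta^t=\btheta^0-\int_0^th_s(\btheta^s)\de s-\bX^*\bm L^t,\qquad L_i^t=\int_0^t\ell_s(r_i^s;z_i)(\mathrm ds+\sigma_n\de B_i^s).
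\end{equation}

\paragraph{Assumptions.}
We work under the following two conditions.

\begin{assumption}[Data]\label{ass:data}
We have $n,d\to\infty$ and $\delta_n\to\delta\in(0,\infty)$.
The entries of $\bX$ are independent and centered, with variance $1/d$ and sub-Gaussian norm at most $C/\sqrt d$.
The three objects $\bX$, $\bB$ and $(\bz,\btheta^0)$ are independent.
Almost surely, $\hat\sfP(\btheta^0)\to\sfP(\theta^0)$ and $\hat\sfP(\bz)\to\sfP(z)$ in every $\mathsf W_p$.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:func}
The maps $h$ and $\nabla_\theta h$ are Lipschitz in $(t,\theta)$. The maps $\ell$, $\nabla_r\ell$ and $\nabla_r^2\ell$ are Lipschitz in $(t,r)$, uniformly in $z$.
For each $(t,r)$, the Borel function $z\mapsto\ell_t(r;z)$ has polynomial growth and is continuous at $\sfP(z)$-almost every point.
\end{assumption}

\begin{remark}
Continuity in $z$ is not listed by \citet{ni}. It enters their proof through the AMP theory of \citet{wzf}, which concerns continuous nonlinearities.
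Some condition of this kind is necessary.
Take $m=1$, $h=0$, $\tau=0$, $\btheta^0=0$, $\ell_t(r;z)=\mathbb I(z>0)$ and $z_i=1/n$.
The DMFT equation then gives $\theta^t=0$, whereas $\|\btheta^t\|^2=t^2\|\bX^*\bm1\|^2\to t^2/\delta$.
For i.i.d.\ noise the condition can be dropped (Remark~\ref{rem:iid}).
\end{remark}

\section{Main Result}

We recall the DMFT equation, state the two theorems, and outline the argument.

\paragraph{DMFT equation.}
Let $B$ be a real Brownian motion, $\sigma=\sqrt{\tau\delta}$ and $N^t=t+\sigma B^t$.
The unknowns of the system $\frS$ are the $m\times m$ matrix functions $(C_\theta,\Sigma_\ell,R_\theta,R_\ell,\Gamma)$. They drive the effective processes
\begin{align}
\theta^t&=\theta^0+U^t-\int_0^t\Big(h_s(\theta^s)+\Gamma(s)\theta^s+\int_0^sR_\ell(s,q)\theta^q\de q\Big)\de s,& U&\sim\GP(0,\Sigma_\ell/\delta),\label{eq:theta}\\
r^t&=w^t-\frac1\delta\int_0^tR_\theta(t,s)\ell_s(r^s;z)\de N^s,& w&\sim\GP(0,C_\theta).\label{eq:r}
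\end{align}
Here $\GP$ denotes a Gaussian process, $U$ is independent of $\theta^0$, and $w,z,B$ are independent.
With $L^t=\int_0^t\ell_s(r^s;z)\de N^s$, one requires
\begin{equation}\label{eq:corr}
C_\theta(t,s)=\E[\theta^t\theta^{s\top}],\qquad \Sigma_\ell(t,s)=\E[L^tL^{s\top}],\qquad \Gamma(t)=\E[\nabla_r\ell_t(r^t;z)].
\end{equation}
Formally, the responses are $R_\theta(t,s)=\E[\partial\theta^t/\partial\dot U^s]$ and $R_\ell(t,s)=\E[\partial\ell_t(r^t;z)/\partial w^s]$.
Their precise definition, due to \citet{ni}, is recalled in Appendix~\ref{app:def}.

\paragraph{Main results.}
The first theorem shows that the limit is well defined.

\begin{theorem}[Global well-posedness]\label{thm:sol}
Under Assumptions~\ref{ass:data} and~\ref{ass:func}, for every $T<\infty$ the system $\frS$ has exactly one bounded solution on $[0,T]$. Its processes $\theta$ and $r$ have continuous paths.
\end{theorem}

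The second is the main theorem of \citet[Theorem~3.2]{ni}, now for every horizon.

\begin{theorem}[Mean-field limit of SGF]\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:func} hold, let $T<\infty$, and let $(\theta,r)$ be the processes of a bounded solution of $\frS$ on $[0,T]$.
For every finite set $S\subset[0,T]$, writing $\theta^S=(\theta^t)_{t\in S}$ and likewise for the other processes,
\[
\plim_{n,d\to\infty}\mathsf W_2\big(\hat\sfP(\btheta^S),\sfP(\theta^S)\big)=0,\qquad
\plim_{n,d\to\infty}\mathsf W_2\big(\hat\sfP(\br^S,\bz,\bB^S),\sfP(r^S,z,B^S)\big)=0,
\]
where $\plim$ is the limit in probability.
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main} without using Theorem~\ref{thm:sol}. The latter is proved in Appendix~\ref{app:sol}.

\paragraph{Comparison with earlier work.}
\citet{ni} prove both statements up to a time $T_*>0$, which they can take to be infinite when $\tau=0$ or $\ell$ is affine in $r$.
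\citet{fw} reach every horizon for a formulation in which $R_\ell$ is an operator.
They assume exponential moments for $\theta^0$ and $z$, and two bounded derivatives in the noise variable.
They also obtain almost sure convergence, allow heavier-tailed entries, and treat SGD itself. We do not recover these three features.

\paragraph{Proof sketch.}
Let $H_\theta$ and $H_r$ be the $L^2$ spaces on which $\theta$ and $r$ live.
\begin{enumerate}
\item By \eqref{eq:corr}, the maps $W\colon\theta^t\mapsto w^t$ and $V\colon L^t\mapsto-U^t$ are isometries up to scale. Gaussian integration by parts shows that the memory terms in \eqref{eq:theta} and \eqref{eq:r} are $-W^*L^t$ and $V^*\theta^t$. With $A=W+V^*\colon H_\theta\to H_r$, the two equations become
\[
\theta^t=\theta^0-\int_0^th_s(\theta^s)\de s-A^*L^t,\qquad r^t=A\theta^t.
\]
This is \eqref{eq:sgf} with $A$ in place of $\bX$ (Lemma~\ref{lem:flow}).
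\item The Euler error for such an equation depends on the operator only through its norm. The same bound therefore holds for $\bX$ and for $A$ (Lemma~\ref{lem:euler}).
\item An Euler scheme consists of finitely many multiplications and coordinatewise maps. Every such computation with $\bX$ converges to the same computation with $A$ (Lemma~\ref{lem:program}).
\end{enumerate}

\section{Discussion}

In terms of its kernels, the DMFT equation is a nonlinear fixed-point problem that is delicate to discretize.
In terms of $A$, it is a Lipschitz equation with the same stability as the original flow. This accounts for the shorter proof.
Planted models are covered as in \citet{ni}, by adding the signal as constant columns of $\btheta$, and their characterization now also holds for all times.
The argument gives no rate in $n$, because the comparison in Lemma~\ref{lem:program} is qualitative.

\appendix

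\section{Related Works}\label{app:related}

\paragraph{Rigorous DMFT.}
The closest works are \citet{ni} and \citet{fw}.
From the first we take the system $\frS$, the truncation of Brownian increments, and the idea of integrating by parts in one increment.
From the second we take the idea of letting the response act on test paths, as in \eqref{eq:K} below.
Time discretization and exponential weights go back to \citet{ccm}.
Two recent approaches also avoid AMP.
\citet{cavity} justify the cavity method for discrete-time algorithms.
\citet{bosch} uses an interpolation for Gaussian data, with rates, and reaches continuous time for gradient flow with convex losses.

\paragraph{Limiting operators.}
The operator $W+V^*$ is not new.
The splitting of a matrix--vector product into a Gaussian part and a correction appears in \citet{yang}, and \citet{yl} express it through operators and their adjoints.
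\citet{linear} describe the training of deep linear networks by a gradient flow with a limiting operator.
Isonormal maps and their adjoints are used for residual networks by \citet{resnets} and for networks of fixed depth in \citet{mup}.
We apply this representation to SGF with multiplicative noise and use it to dispense with the discretized DMFT system.

\paragraph{State evolution and universality.}
Lemma~\ref{lem:program} is a version of known results on AMP, first-order methods and tensor programs \citep{bm,yang,cl,gy,wzf,han}.
Its Gaussian case uses the conditioning method of \citet{bolthausen} and \citet{bm}.
Interpolation towards a Gaussian matrix is used by \citet{cl} and \citet{gy}.
\citet{dk} combine Lindeberg replacement with a summed bound on third derivatives and with moment estimates obtained by removing rows and columns.
We obtain our summed bound from the closure properties of \eqref{eq:spread}, which hold for every matrix.

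\section{Definition of the DMFT Equation}\label{app:def}

\subsection{The Response Functions}

Abbreviate $\ell^t=\ell_t(r^t;z)$ and
\[
a^t=\nabla_\theta h_t(\theta^t),\qquad b^t=\nabla_r\ell_t(r^t;z),\qquad c^t=\nabla_r^2\ell_t(r^t;z).
\]
The processes $a,b,c$ are bounded. We write $c^t[v]$ for the derivative of $\nabla_r\ell_t$ at $r^t$ in the direction $v$. Set
\[
\calI_s^t[\phi]=\frac1\delta\int_s^tR_\theta(t,q)\phi^q\de N^q,\qquad
(\calK x)^t=\Gamma(t)x^t+\int_0^tR_\ell(t,s)x^s\de s.
\]
The response processes vanish for $t<s$, and for $t\ge s$ they solve
\begin{align}
\rho_\theta^{t,s}&=I_m-\int_s^t\big(a^q\rho_\theta^{q,s}+(\calK\rho_\theta^{\cdot,s})^q\big)\de q,\label{eq:rhotheta}\\
\rho_r^{t,s}&=-\delta^{-1}R_\theta(t,s)b^s-\calI_s^t[b\rho_r^{\cdot,s}],\label{eq:rhor}\\
D_r^{t,s}&=-\sigma\delta^{-1}R_\theta(t,s)\ell^s-\calI_s^t[bD_r^{\cdot,s}],\label{eq:Dr}\\
D_\ell^{t,s}&=c^t[D_r^{t,s}]\rho_r^{t,s}-b^t\,\calI_s^t[D_\ell^{\cdot,s}].\label{eq:Dl}
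\end{align}
The system is closed by
\begin{equation}\label{eq:resp}
R_\theta(t,s)=\E[\rho_\theta^{t,s}],\qquad R_\ell(t,s)=\E[b^t\rho_r^{t,s}+\sigma D_\ell^{t,s}].
\end{equation}
These are the equations of \citet[Appendix~B.1]{ni}, whose $\rho_\ell^{t,s}$ is $b^t\rho_r^{t,s}$.
A \emph{bounded solution} of $\frS$ is a tuple of bounded measurable functions satisfying \eqref{eq:theta}--\eqref{eq:resp}.
Processes are taken in measurable versions, and It\^o integrals refer to a filtration in which $z$ and $w$ are known at time zero.
Continuity of a response function always refers to the triangle $0\le s\le t\le T$.

\subsection{Two Standard Tools}

\paragraph{Stability.}
For adapted $\phi$ and $p\ge2$, the Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{eq:bdg}
\Big\|\int_s^t\phi^q\de N^q\Big\|_p^2\le C\int_s^t\|\phi^q\|_p^2\de q.
\end{equation}
Equations \eqref{eq:r} and \eqref{eq:rhor}--\eqref{eq:Dl} have the form $y^t=x^t-\beta^t\calI_s^t[f(y)]$, where $\beta$ is bounded and adapted and the $f_q$ are adapted, uniformly Lipschitz maps.
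Suppose that $R_\theta$ is bounded.
By \eqref{eq:bdg}, Picard iteration and Gr\"onwall's inequality, such an equation has a unique solution, and $\sup_t\|y^t\|_p\le C\sup_t(\|x^t\|_p+\|f_t(0)\|_p)$.
In particular, if $C_\theta$ is bounded then $r,\ell,\rho_r,D_r,D_\ell$ are bounded in every $L^p$.
Likewise, if an adapted process $\tilde y$ satisfies the equation up to an additive error $e$, then
\begin{equation}\label{eq:stab}
\sup_{s\le q\le t}\|y^q-\tilde y^q\|_p\le C\sup_{s\le q\le t}\|e^q\|_p.
\end{equation}

\paragraph{Gaussian integration by parts.}
Let a process $G$ and a variable $g$ be centered and jointly Gaussian, and let $\xi$ be independent of them.
Tilting the measure by $\exp(\eta g-\eta^2\E g^2/2)$ shifts $G$ by $\eta\E[gG]$. Hence, for square-integrable $F(G,\xi)$,
\begin{equation}\label{eq:ibp}
\E[gF(G,\xi)]=\frac{\mathrm d}{\mathrm d\eta}\Big|_{\eta=0}\E F\big(G+\eta\E[gG],\xi\big).
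\end{equation}
In our applications, $F$ is built from solutions $y$ of integral equations driven by $G$, and we differentiate these equations term by term.
This is justified as follows.
Let $\dot y$ solve the differentiated equation.
Since $h$, $\ell$ and $\nabla_r\ell$ have Lipschitz derivatives, Taylor's formula shows that $y+\eta\dot y$ satisfies the shifted equation up to $O(\eta^2)$ in every $L^p$.
By \eqref{eq:bdg} and Gr\"onwall's inequality, it is within $O(\eta^2)$ of the shifted solution in every $L^p$.

\subsection{Regularity of Bounded Solutions}

\begin{lemma}\label{lem:reg}
For a bounded solution of $\frS$, the function $R_\theta$ is Lipschitz. Each $y\in\{L,U,\theta,w,r\}$ satisfies $\|y^t-y^s\|_4\le C|t-s|^{1/2}$ and has a continuous version.
\end{lemma}

\begin{proof}
By Gr\"onwall's inequality in \eqref{eq:rhotheta}, $\rho_\theta$ is bounded by a constant, and is thus Lipschitz in $t$.
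For $s<s'$, the difference $\rho_\theta^{\cdot,s}-\rho_\theta^{\cdot,s'}$ solves the same linear equation on $[s',T]$ with a forcing term $O(s'-s)$. So $R_\theta$ is Lipschitz.

The increment bound holds for $L$ by \eqref{eq:bdg}, and therefore for the Gaussian process $U$.
Gr\"onwall's inequality in \eqref{eq:theta} bounds $\|\theta^t\|_4$, so the increment bound holds for $\theta$, and therefore for $w$.
It then holds for $r$ by \eqref{eq:r} and \eqref{eq:bdg}. Kolmogorov's criterion gives continuous versions.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We state the lemmas behind the proof sketch, deduce the theorem, and then prove the lemmas.

\paragraph{Flows.}
Let $\Omega_\theta$ be a probability space carrying $\theta^0$.
Let $\Omega_r$ be a probability space with a filtration $(\calF_t)$, an $\calF_0$-measurable variable $z$, and an $(\calF_t)$-Brownian motion $B$.
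Put $H_\theta=L^2(\Omega_\theta)$ and $H_r=L^2(\Omega_r)$.
A \emph{flow} for a bounded operator $A\colon H_\theta\to H_r$ is a continuous path $\theta\colon[0,T]\to H_\theta^m$ such that $r^t=A\theta^t$ is adapted and
\begin{equation}\label{eq:flow}
\theta^t=\theta^0-\int_0^th_s(\theta^s)\de s-A^*L^t,\qquad L^t=\int_0^t\ell_s(r^s;z)\de N^s.
\end{equation}
For fixed $(\bX,\bz,\btheta^0)$, the SGF \eqref{eq:sgf} is a flow for $A=\bX$, with $\sigma_n$ in place of $\sigma$.
Indeed, if $\Omega$ carries $\bB$, take $\Omega_\theta=\{1,\dots,d\}\times\Omega$ and $\Omega_r=\{1,\dots,n\}\times\Omega$ with uniformly distributed indices. Set $B(i,\omega)=B_i(\omega)$, and let $\calF_t$ be generated by $i$ and $(\bB^s)_{s\le t}$.

\paragraph{The limiting operator.}
Now let $\theta^0$ and $z$ have their limiting laws.
A \emph{Gaussian pair} consists of linear maps $W\colon H_\theta\to H_r$ and $V\colon H_r\to H_\theta$ such that
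\begin{itemize}
\item $(Wu)_{u\in H_\theta}$ is a centered Gaussian family independent of $(z,B)$, with $\|Wu\|^2=\|u\|^2$;
\item $(Vv)_{v\in H_r}$ is a centered Gaussian family independent of $\theta^0$, with $\|Vv\|^2=\|v\|^2/\delta$.
\end{itemize}
Given such a pair, $\calF_t$ is generated by $z$, all the $Wu$, and $(B^s)_{s\le t}$.

\begin{lemma}\label{lem:flow}
Every bounded solution of $\frS$ can be realized together with a Gaussian pair so that $\theta$ is a flow for $A=W+V^*$ and $r^t=A\theta^t$.
\end{lemma}

\paragraph{The Euler scheme.}
For $\gamma\in(0,1]$, let $\Delta_k=B^{(k+1)\gamma}-B^{k\gamma}$, let $\bar\Delta_k$ be $\Delta_k$ clipped to $[-1,1]$, and put $\chi_k=\gamma+\sigma\bar\Delta_k$. Starting from $\theta_0=\theta^0$, define
\begin{equation}\label{eq:euler}
r_k=A\theta_k,\qquad \theta_{k+1}=\theta_k-\gamma h_{k\gamma}(\theta_k)-A^*\big[\ell_{k\gamma}(r_k;z)\chi_k\big].
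\end{equation}

\begin{lemma}\label{lem:euler}
Let $\theta$ be a flow for any bounded operator $A$, and suppose that each $r_k$ is $\calF_{k\gamma}$-measurable. Then
\[
\|\theta^t-\theta_{\lfloor t/\gamma\rfloor}\|^2+\|r^t-r_{\lfloor t/\gamma\rfloor}\|^2\le C\gamma\qquad(t\le T).
\]
The constant depends only on $T,m,h,\ell$ and on upper bounds for $\sigma$, $\|A\|_{\op}$, $\|\theta^0\|$ and $\|\ell_0(0;z)\|$.
\end{lemma}

\paragraph{Programs.}
A \emph{program} builds vectors on the \emph{parameter side} $\R^d$ and the \emph{sample side} $\R^n$.
Each side has an input $\bm\zeta$ with a fixed number of columns.
The inputs are jointly independent of $\bX$, and $\hat\sfP(\bm\zeta)\to\sfP(\zeta)$ in probability in every $\mathsf W_p$.
On the parameter side $\zeta=\theta^0$, and on the sample side $\zeta$ is a function of $(z,B)$.
The program is a finite list of steps, each producing one vector in one of two ways:
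\begin{enumerate}
\item[(a)] Multiply an earlier vector by $\bX$ or by $\bX^*$.
\item[(b)] Apply a function $f(x;\zeta)$, row by row, to the earlier vectors $x$ and the input of one side. Here $f$ is Lipschitz in $x$ uniformly in $\zeta$, and each $f(x;\cdot)$ has polynomial growth and is continuous $\sfP(\zeta)$-almost everywhere.
\end{enumerate}
Fix a Gaussian pair. Running the same steps with $A=W+V^*$ and the limiting inputs assigns to each vector $\bx$ an element $x$ of $H_\theta$ or $H_r$.
The program \emph{converges} if, on each side, the joint empirical law of the input and the vectors tends in probability, in $\mathsf W_2$, to the joint law of their counterparts.
Recall that $\mathsf W_2$ convergence is weak convergence together with convergence of second moments.

\begin{lemma}\label{lem:span}
At any stage of a program, let $u_1,\dots,u_k$ be the elements already multiplied by $A$, and $v_1,\dots,v_l$ those already multiplied by $A^*$.
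Every parameter-side element $u$ produced so far is a function of $(\theta^0,Vv_1,\dots,Vv_l)$, and $V^*u\in\spn(v_1,\dots,v_l)$.
Every sample-side element $v$ produced so far is a function of $(\zeta,Wu_1,\dots,Wu_k)$, and $W^*v\in\spn(u_1,\dots,u_k)$.
\end{lemma}

\begin{proof}
Let $u$ be a function of $(\theta^0,Vv_1,\dots,Vv_l)$, and let $v'$ be orthogonal to all $v_i$.
Then $Vv'$ is centered and independent of $u$, so $\langle V^*u,v'\rangle=0$. Thus $V^*u\in\spn(v_1,\dots,v_l)$.
It follows that $Au$ is $Wu$ plus a linear combination of earlier sample-side elements.
The other side is symmetric, and the lemma follows by induction on the steps.
\end{proof}

\begin{lemma}\label{lem:program}
Under Assumption~\ref{ass:data}, every program converges.
\end{lemma}

We use one fact about random matrices \citep[Theorem~4.4.5]{vershynin}.
An $n\times d$ matrix with independent centered entries of sub-Gaussian norm at most $K$ has operator norm at most $CK(\sqrt n+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$.
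Hence $\|\bX\|_{\op}$ has bounded moments of all orders, and $\|\bX\|_{\op}\le C$ with probability tending to one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:flow}, the DMFT solution is a flow for $A=W+V^*$. Fix $\gamma$.
Since the $\chi_k$ are bounded, \eqref{eq:euler} is a program with sample-side input $\zeta=(z,(\chi_k)_{k\le T/\gamma},B^S)$.
The empirical law of this input converges by Assumption~\ref{ass:data}, Chebyshev's inequality given $\bz$, and $\sigma_n\to\sigma$.
By Lemma~\ref{lem:program}, the Euler iterates for $\bX$ converge in $\mathsf W_2$ to those for $A$, jointly with the inputs.

Lemma~\ref{lem:euler} applies to both flows.
For $\bX$, the iterates are clearly adapted, and the constant is uniform on an event, determined by $(\bX,\bz,\btheta^0)$, whose probability tends to one.
For $A$, the steps producing $r_k$ use only the input $(z,\chi_0,\dots,\chi_{k-1})$, so $r_k$ is $\calF_{k\gamma}$-measurable by Lemma~\ref{lem:span}.

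Let $E_n$ be either distance in the theorem. Couple each flow with its own Euler scheme.
The triangle inequality and Markov's inequality give $\limsup_n\prob(E_n>\varepsilon)\le C|S|\gamma/\varepsilon^2$. Now let $\gamma\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:flow}}

We first compute $W^*L^t$. This computation does not use self-consistency, so it can be reused in Appendix~\ref{app:sol}.

\begin{lemma}\label{lem:response}
Take a Gaussian pair, any continuous path $\theta\colon[0,T]\to H_\theta^m$, and any continuous kernel $R_\theta$.
Put $w^t=W\theta^t$, and define $r,L,\Gamma,R_\ell$ by their equations in $\frS$.
Then $\Gamma$ and $R_\ell$ are continuous. For every bounded measurable $x\colon[0,T]\to\R^m$,
\begin{equation}\label{eq:K}
(\calK x)^t=\E[b^ty^t],\qquad\text{where}\quad y^t=x^t-\calI_0^t[by].
\end{equation}
Moreover, $W^*L^t=\int_0^t(\calK\theta)^s\de s$.
\end{lemma}

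\begin{proof}
By their equations and \eqref{eq:bdg}, the processes $r,\rho_r,D_r,D_\ell$ are continuous in $t$ in every $L^p$, uniformly in $s$.
A small change of $s$ changes \eqref{eq:rhor}--\eqref{eq:Dl} by small errors, so \eqref{eq:stab} gives continuity in $s$ as well. Thus $\Gamma$ and $R_\ell$ are continuous.

\emph{One increment.}
For $J=[s,s']$, write $N_J=N^{s'}-N^s$. Let $\rho_J$ vanish before $s'$ and solve
\[
\rho_J^t=-\delta^{-1}R_\theta(t,s)b^s-\calI_{s'}^t[b\rho_J]\qquad(t\ge s').
\]
Apply \eqref{eq:ibp} with $G=B$ and $g=(B^{s'}-B^s)/|J|$.
The shift adds the drift $\eta\sigma/|J|$ to $N$ on $J$. It changes neither $b^s$ nor the increments of $N$ after $s'$.
So the derivatives $\dot r$ of $r$ and $Z$ of $b\rho_J$ solve, for $t\ge s$ and $t\ge s'$ respectively,
\[
\dot r^t=-\frac{\sigma}{\delta|J|}\int_{J\cap[0,t]}R_\theta(t,q)\ell^q\de q-\calI_s^t[b\dot r],\qquad
Z^t=c^t[\dot r^t]\rho_J^t-b^t\,\calI_{s'}^t[Z].
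\]
All these processes are bounded in every $L^p$, uniformly in $J$, so their integrals against $N$ over $J$ are $O(|J|^{1/2})$.
On $[s',T]$, compare $\rho_J$, $\dot r$ and $Z$, in this order, with the solutions of \eqref{eq:rhor}, \eqref{eq:Dr} and \eqref{eq:Dl}.
By continuity of $R_\theta$ and $\ell$ and by \eqref{eq:stab}, each difference tends to zero in every $L^p$ as $|J|\to0$, uniformly in $s$ and $t$. Therefore
\begin{equation}\label{eq:increment}
\E[b^t\rho_J^tN_J]=|J|\,\E[b^t\rho_J^t+\sigma Z^t]=|J|\big(R_\ell(t,s)+o(1)\big)\qquad(t\ge s').
\end{equation}

\emph{Superposition.}
Split $[0,t]$ into equal intervals $J$, let $x_J$ be the average of $x$ on $J$, and put $\tilde y^q=x^q+\sum_J\rho_J^qx_JN_J$.
The factor $N_J$ is known at time $s'$, so it can be moved inside $\calI_{s'}$. This gives
\[
\tilde y^q-x^q+\calI_0^q[b\tilde y]=\calI_0^q[bx]-\frac1\delta\sum_{J=[s,s']:\ s'\le q}R_\theta(q,s)b^sx_JN_J.
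\]
The right side is an It\^o integral minus its approximation by step functions. By \eqref{eq:bdg}, it tends to zero in $L^2$ with the mesh, uniformly in $q\le t$.
Hence $\tilde y^t\to y^t$ by \eqref{eq:stab}. On the other hand, $\E[b^t\tilde y^t]\to(\calK x)^t$ by \eqref{eq:increment}. This proves \eqref{eq:K}.

\emph{The adjoint.}
For $u\in H_\theta$, apply \eqref{eq:ibp} with $G=w$ and $g=Wu$.
The direction of the shift is $x^t=\E[gw^t]=\langle u,\theta^t\rangle$, and the derivative of $r$ is the process $y$ in \eqref{eq:K}.
So $\E[g\ell^s]=(\calK x)^s=\langle u,(\calK\theta)^s\rangle$.
Since $g$ is $\calF_0$-measurable, it is orthogonal to the martingale part of $L^t$. Thus $\langle Wu,L^t\rangle=\int_0^t\langle u,(\calK\theta)^s\rangle\de s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Let $\Omega_\theta$ be generated by $(\theta^0,U)$ and an independent sequence of i.i.d.\ $\mathcal N(0,1/\delta)$ variables.
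Let $\Omega_r$ be generated by $(z,B,w)$ and an independent sequence of i.i.d.\ $\mathcal N(0,1)$ variables.
By Lemma~\ref{lem:reg}, both $L^2$ spaces are separable.
By \eqref{eq:corr}, the componentwise rules
\[
W\theta^t=w^t,\qquad VL^t=-U^t
\]
extend linearly to the closed spans, with the norms required of a Gaussian pair.
Send orthonormal bases of the two orthogonal complements to the two extra sequences. This defines a Gaussian pair.

By Lemmas~\ref{lem:reg} and~\ref{lem:response}, $A^*L^t=\int_0^t(\calK\theta)^s\de s-U^t$. So \eqref{eq:theta} is exactly \eqref{eq:flow}.
It remains to prove $r^t=A\theta^t$, which by \eqref{eq:r} means $V^*\theta^t=-\calI_0^t[\ell]$.

Fix $v\in H_r$. By \eqref{eq:bdg} and the Riesz representation theorem, there is $\psi\in L^2([0,T];\R^m)$ such that
\[
\E\Big[v\int_0^T\phi^s\cdot\mathrm dL^s\Big]=\int_0^T\phi^s\cdot\psi^s\de s
\]
for all deterministic $\phi\in L^2([0,T];\R^m)$.
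Apply \eqref{eq:ibp} with $G=U$ and $g=Vv$. Here $\E[gU^t]=-\delta^{-1}\int_0^t\psi^s\de s$, so the derivative of $\theta$ solves
\[
\dot\theta^t=-\int_0^t\big(\delta^{-1}\psi^s+a^s\dot\theta^s+(\calK\dot\theta)^s\big)\de s.
\]
By \eqref{eq:rhotheta} and Fubini's theorem, the solution is $\dot\theta^t=-\delta^{-1}\int_0^t\rho_\theta^{t,s}\psi^s\de s$. Hence
\[
\langle v,V^*\theta^t\rangle=\E[g\theta^t]=-\frac1\delta\int_0^tR_\theta(t,s)\psi^s\de s=-\langle v,\calI_0^t[\ell]\rangle.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:euler}}

By \eqref{eq:bdg} and Gr\"onwall's inequality in \eqref{eq:flow}, $\|\theta^t\|$ and $\|\ell^t\|$ are bounded.
The increments of $\theta$, and hence those of $r$ and $\ell$, are then at most $C|t-s|^{1/2}$ in $L^2$.
The clipping error $\Delta_j-\bar\Delta_j$ is centered and independent of $\calF_{j\gamma}$, with variance at most $\E\Delta_j^4=3\gamma^2$. So, for $k\gamma\le T$,
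\[
\Big\|L^{k\gamma}-\sum_{j<k}\ell^{j\gamma}\chi_j\Big\|^2+\Big\|\int_0^{k\gamma}h_s(\theta^s)\de s-\gamma\sum_{j<k}h_{j\gamma}(\theta^{j\gamma})\Big\|^2\le C\gamma.
\]
For $\calF_{j\gamma}$-measurable $\phi_j$, the Cauchy--Schwarz inequality and the orthogonality of martingale increments give $\|\sum_{j<k}\phi_j\chi_j\|^2\le C\gamma\sum_{j<k}\|\phi_j\|^2$.
Apply this to $\phi_j=\ell^{j\gamma}-\ell_{j\gamma}(r_j;z)$, and subtract the summed scheme \eqref{eq:euler} from \eqref{eq:flow}. We obtain
\[
\|\theta^{k\gamma}-\theta_k\|^2\le C\gamma+C\gamma\sum_{j<k}\|\theta^{j\gamma}-\theta_j\|^2.
\]
The discrete Gr\"onwall inequality and the increment bound prove the estimate for $\theta$. Applying $A$ proves it for $r$.\qed

\subsection{Proof of Lemma \ref{lem:program}}

Appending a step (b) preserves convergence.
Indeed, $f$ is jointly continuous outside a null set of inputs, so the continuous mapping theorem gives weak convergence.
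The bound $|f|^2\le C(1+|x|^2+|\zeta|^p)$ gives uniform integrability of the squares.
We treat Gaussian matrices first, then smooth programs, and then the general case.

\subsubsection{Gaussian Matrices}

We induct on the number of steps, with the notation of Lemma~\ref{lem:span}.
We may assume that the $u_j$ are linearly independent, and likewise the $v_i$.
To see this, take the first multiplication whose limiting argument is a linear combination of earlier ones, and replace it by the same combination of the earlier products.
The limiting elements do not change.
By the induction hypothesis, the output of this step changes by $o_\prob(1)$ in norm. So do all later outputs, because each step is Lipschitz. Repeat as often as needed.

Suppose that the last step computes $\bX\bu$.
Let $P$ and $Q$ be the orthogonal projections onto the spans of the earlier arguments $\bu_j$ and $\bv_i$.
Given the inputs and all earlier vectors, $(I-Q)\bX(I-P)$ has the law of $(I-Q)\bX'(I-P)$ for an independent copy $\bX'$ of $\bX$.
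This follows by induction: each multiplication reveals an orthogonal component of the remaining Gaussian matrix, chosen using the past only.

Put $\bu^\perp=(I-P)\bu$, and write $u=\sum_j\lambda_ju_j+u^\perp$ with $u^\perp$ orthogonal to the $u_j$.
The empirical Gram matrices have invertible limits, so the projection coefficients converge.
We compare the decompositions
\begin{align*}
\bX\bu&=\bX P\bu+Q\bX\bu^\perp+(I-Q)\bX\bu^\perp,\\
Au&=\textstyle\sum_j\lambda_jAu_j+V^*u^\perp+Wu^\perp
\end{align*}
term by term. By Lemma~\ref{lem:span}, $V^*u^\perp=\sum_i\nu_iv_i$ for some coefficients $\nu_i$, and $Wu^\perp\sim\mathcal N(0,\|u^\perp\|^2)$ is independent of the input and of all earlier sample-side elements.
\begin{itemize}
\item The first term is $\sum_j\lambda_j\bX\bu_j+o_\prob(1)$.
\item The second is $\sum_i\nu_i\bv_i+o_\prob(1)$. Indeed, each $\bX^*\bv_i$ is an earlier vector, so
\[
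\langle\bv_i,\bX\bu^\perp\rangle=\langle\bX^*\bv_i,\bu^\perp\rangle\to\langle A^*v_i,u^\perp\rangle=\langle v_i,V^*u^\perp\rangle.
\]
\item Given the past, the third has the law of $\|\bu^\perp\|(I-Q)\bm g$, where $\bm g$ is an independent standard Gaussian vector. This is $\|u^\perp\|\bm g+o_\prob(1)$, because $Q$ has bounded rank.
\end{itemize}
By Chebyshev's inequality given the past, adjoining $\bm g$ adds an independent standard Gaussian coordinate to the limiting law. So the program converges.
A last step $\bX^*\bv$ is symmetric. The new Gaussian then has variance $\|v^\perp\|^2/\delta$, which is the variance of $Vv^\perp$.

\subsubsection{Smooth Programs}

Call a program \emph{smooth} if only outputs of steps (b) are multiplied, and each $f$ is bounded and has bounded $x$-derivatives of every order, uniformly in $\zeta$.
It suffices to show that $F(\bX)=\langle\by,\by'\rangle$ tends to $\langle y,y'\rangle$ in probability, for any two vectors on the same side of any smooth program.
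Taking $\by'=\by$ then gives second moments. Appending a smooth test function and the constant $1$ as steps (b) gives weak convergence.

\paragraph{A deterministic bound.}
Regard $\bX$ as an arbitrary matrix, and let $\partial_{ij}$ be the derivative in its entry $(i,j)$.
The symbol $\kappa$ stands for a bound of the form $C(1+\|\bX\|_{\op})^C$, uniform in the inputs.
Call a family of vectors $(\bs_{ij})_{i\le n,j\le d}$ \emph{spread} if
\begin{equation}\label{eq:spread}
\max_{i,j}|\bs_{ij}|\le\kappa\qquad\text{and}\qquad\sum_{i,j}(\bp\cdot\bs_{ij})^2\le\kappa n|\bp|^2\quad\text{for every vector }\bp.
\end{equation}
The norms and dot products here are not averaged.
If $|\beta_{ij}|\le\kappa$ and $\be_i$ denotes a standard basis vector, then $(\beta_{ij}\be_i)$ and $(\beta_{ij}\be_j)$ are spread.
Spread families are closed under sums, and under multiplication by a matrix of norm at most $\kappa$ that does not depend on $(i,j)$.
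They are also closed under the entrywise product $\odot$. We have $|\bs\odot\bs'|\le|\bs||\bs'|$, and the Cauchy--Schwarz inequality followed by \eqref{eq:spread} for basis vectors gives
\[
\sum_{i,j}\big(\bp\cdot(\bs_{ij}\odot\bs'_{ij})\big)^2\le\max_{i,j}|\bs'_{ij}|^2\sum_lp_l^2\sum_{i,j}(\be_l\cdot\bs_{ij})^2\le\kappa n|\bp|^2.
\]

It follows by induction that $(\partial_{ij}^k\by)$ is spread for every vector $\by$ of the program and every fixed $k\ge1$.
For a step (b), the chain rule produces a sum of bounded diagonal matrices applied to entrywise products of earlier derivatives.
For a step (a),
\[
\partial_{ij}^k(\bX\bu)=\bX\partial_{ij}^k\bu+k(\partial_{ij}^{k-1}u_j)\be_i,
\]
where the coordinate $u_j$ is bounded because the program is smooth. The case of $\bX^*$ is the same.

By the Leibniz rule, $\partial_{ij}^kF$ is a finite sum of terms $O(1/n)\,\bp\cdot\bs_{ij}$, with $(\bs_{ij})$ spread and $\bp\in\{\by,\by',\bm1\}$.
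Since $|\bp|\le\kappa\sqrt n$, we obtain
\begin{equation}\label{eq:deriv}
\max_{i,j}|\partial_{ij}^kF|\le\kappa n^{-1/2},\qquad\sum_{i,j}|\partial_{ij}^kF|^2\le\kappa.
\end{equation}
By the chain rule, the same bounds hold for $\Phi=\varphi(F)$ whenever $\varphi\in C_c^\infty(\R)$.

\paragraph{Interpolation.}
Let $\bG$ be an independent matrix with i.i.d.\ $\mathcal N(0,1/d)$ entries, and put $\bX_\alpha=\bX\cos\alpha+\bG\sin\alpha$ for $\alpha\in[0,\pi/2]$.
By a union bound, $\mu=\max_{i,j}(|X_{ij}|+|G_{ij}|)$ is $O(\sqrt{(\log n)/n})$ in every $L^p$.

Fix $(i,j)$, and let $x$ and $\dot x$ be the corresponding entries of $\bX_\alpha$ and $\mathrm d\bX_\alpha/\mathrm d\alpha$.
The pair $(x,\dot x)$ is independent of the other entries and of the inputs, and $\E\dot x=\E[\dot xx]=0$.
Expand $\partial_{ij}\Phi(\bX_\alpha)$ in $x$ around zero. The constant and linear terms contribute nothing to $\E[\dot x\,\partial_{ij}\Phi]$.
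Moving one entry towards zero at most doubles the operator norm, so the first bound in \eqref{eq:deriv}, with $k=4$, controls the variation of $\partial_{ij}^3\Phi$ in the remainder. Hence
\[
\big|\E[\dot x\,\partial_{ij}\Phi(\bX_\alpha)]\big|\le\E\big[\mu^3|\partial_{ij}^3\Phi(\bX_\alpha)|+\mu^4\kappa n^{-1/2}\big],
\]
where $\kappa$ is evaluated at $\bX_\alpha$ and has bounded moments.
The second bound in \eqref{eq:deriv} gives $\sum_{i,j}|\partial_{ij}^3\Phi|\le\kappa n$. Summing over $(i,j)$ yields
\[
\Big|\frac{\mathrm d}{\mathrm d\alpha}\E\Phi(\bX_\alpha)\Big|\le\E\big[\kappa(\mu^3n+\mu^4n^{3/2})\big]=O(n^{-1/2}\log^2n).
\]
So $\E\varphi(F(\bX))-\E\varphi(F(\bG))\to0$.
By the Gaussian case, $F(\bG)$ tends in probability to the constant $\langle y,y'\rangle$. The same is therefore true of $F(\bX)$.

\subsubsection{General Programs}

Say that $\bx'$ is \emph{$\varepsilon$-close} to $\bx$ if $\|x-x'\|<\varepsilon$ and $\prob(\|\bx-\bx'\|<\varepsilon)\to1$.
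We claim that, for every $\varepsilon>0$, each vector $\bx$ of a program is $\varepsilon$-close to the output of a step (b) in some smooth program.
Smooth programs can be concatenated and they converge, so the claim and the triangle inequality for $\mathsf W_2$ prove the lemma.

By induction, choose such approximations to the arguments of the step that produces $\bx$, and apply that step to them.
The result $\tilde\bx$ is $C\varepsilon$-close to $\bx$, with $C$ independent of $\varepsilon$.
The extended program converges: it is smooth if the step is of type (a), and steps (b) preserve convergence.
In both cases, $\tilde x$ is a square-integrable function of the input and of the elements of a smooth program.
Choose a $C_c^\infty$ function $x'$ of these variables with $\|\tilde x-x'\|<\varepsilon$.
Appending it as one more step (b) shows that $\|\tilde\bx-\bx'\|\to\|\tilde x-x'\|$ in probability.
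So $\bx'$ is $(C+1)\varepsilon$-close to $\bx$, which proves the claim.\qed

\begin{remark}\label{rem:iid}
Continuity in $z$ was used only to apply the continuous mapping theorem.
If the $z_i$ are i.i.d.\ with law $\sfP(z)$, measurability suffices.
Give the $z$-axis the coarsest topology in which the identity and the maps $z\mapsto\ell_t(r;z)$, for rational $(t,r)$, are continuous.
This topology is separable and metrizable and has the usual Borel sets. It makes $\ell$ continuous, and $\hat\sfP(\bz)$ converges weakly in it by the law of large numbers.
The proof above applies with weak convergence understood in this topology.
\end{remark}

\section{Proof of Theorem \ref{thm:sol}}\label{app:sol}

We obtain existence by Picard iteration on fixed probability spaces, and deduce uniqueness from Theorem~\ref{thm:main}. Continuity of the paths is in Lemma~\ref{lem:reg}.

\subsection{Existence}

Let $\Omega_\theta$ and $\Omega_r$ be generated by $\theta^0$ and $(z,B)$ respectively, each together with an independent i.i.d.\ Gaussian sequence.
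Mapping an orthonormal basis of each $L^2$ space to the suitably scaled sequence on the other space gives a Gaussian pair. Put $A=W+V^*$.

Let $\calX$ consist of the pairs of continuous maps $t\mapsto\theta^t\in H_\theta^m$, starting at $\theta^0$, and $(t,s)\mapsto\rho^{t,s}\in H_\theta^{m\times m}$, for $s\le t$, such that
\[
\|\theta^t\|^2\le\Lambda e^{\Lambda t},\qquad|\rho^{t,s}|\le2e^{\lambda(t-s)}\quad\text{almost surely}.
\]
The constants $\lambda$ and $\Lambda\ge\|\theta^0\|^2$ are chosen below. The set $\calX$ is nonempty and complete for the uniform $L^2$ distance.
Given $(\theta,\rho)\in\calX$, put $R_\theta=\E\rho$, take $r,L,\calK$ from Lemma~\ref{lem:response}, and set
\[
\hat\theta^t=\theta^0-\int_0^th_s(\theta^s)\de s-A^*L^t,\qquad
\hat\rho^{t,s}=I_m-\int_s^t\big(a^q\rho^{q,s}+(\calK\rho^{\cdot,s})^q\big)\de q,
\]
where $\rho^{q,s}=0$ for $q<s$. Both maps are again continuous.

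A fixed point of $(\theta,\rho)\mapsto(\hat\theta,\hat\rho)$ gives a bounded solution of $\frS$.
Indeed, $w=W\theta$ and $U=-VL$ have the required covariances and independence.
By Lemma~\ref{lem:response}, the first equation becomes \eqref{eq:theta}. The second is \eqref{eq:rhotheta}.

\paragraph{The map preserves $\calX$.}
Let $x$ vanish before time $s$ and satisfy $|x^t|\le2e^{\lambda(t-s)}$, and let $y$ be as in \eqref{eq:K}.
Then $e^{-\lambda(t-s)}y^t$ solves the same equation with forcing term $e^{-\lambda(t-s)}x^t$ and kernel $e^{-\lambda(t-q)}R_\theta(t,q)$. Both are bounded by $2$.
Hence $|(\calK x)^t|\le Ce^{\lambda(t-s)}$, where $C$ does not depend on $\lambda$, $\Lambda$ or $(\theta,\rho)$.
Applying this path by path to the columns of $\rho^{\cdot,s}$ gives
\[
|\hat\rho^{t,s}|\le1+C\lambda^{-1}e^{\lambda(t-s)}\le2e^{\lambda(t-s)}
\]
once $\lambda$ is large. Fix such a $\lambda$.
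From \eqref{eq:r} we have $\|r^t\|\le C(1+\sup_{q\le t}\|\theta^q\|)$, with $C$ independent of $\Lambda$. By \eqref{eq:bdg},
\[
\|\hat\theta^t\|^2\le C+C\int_0^t\Lambda e^{\Lambda s}\de s=Ce^{\Lambda t}.
\]
It now suffices to take $\Lambda\ge C$.

\paragraph{A power of the map is a contraction.}
Mark a second element of $\calX$ and its derived objects by tildes, and put
\[
\Delta(t)=\sup_{s\le q\le t}\big(\|\theta^q-\tilde\theta^q\|+\|\rho^{q,s}-\tilde\rho^{q,s}\|\big).
\]
Up to time $t$, we have $|R_\theta-\tilde R_\theta|\le\Delta(t)$. We also have $\|w-\tilde w\|_4\le C\Delta(t)$, because $w-\tilde w$ is Gaussian.
So \eqref{eq:stab} gives $\|r-\tilde r\|_4+\|b-\tilde b\|_4\le C\Delta(t)$ up to time $t$.
In \eqref{eq:K}, we have $\|\tilde y\|_4\le C\sup|x|$.
By H\"older's inequality, $\tilde y$ satisfies the equation for $y$ up to an error $C\Delta(t)\sup|x|$ in $L^2$. A second use of \eqref{eq:stab} gives
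\[
|(\calK x)^t-(\tilde\calK x)^t|\le C\Delta(t)\sup|x|.
\]
The quantities $\rho$, $\Gamma$ and $R_\ell$ are uniformly bounded on $\calX$, and $\nabla_\theta h$ is Lipschitz.
The distance $\hat\Delta$ between the two images therefore satisfies
\begin{equation}\label{eq:contract}
\hat\Delta(t)^2\le C\int_0^t\Delta(s)^2\de s.
\end{equation}
The $k$th power of the map thus has Lipschitz constant at most $((CT)^k/k!)^{1/2}$, and Banach's theorem gives a fixed point.

\subsection{Uniqueness}

Take two bounded solutions.
By Theorem~\ref{thm:main}, they give the same law to the continuous process $\theta$ and the same law to $(r,z,B)$. So they have the same $C_\theta$, $\Sigma_\ell$ and $\Gamma$.

By \eqref{eq:K}, the operator $\calK$ is determined by $R_\theta$ and the law of $(b,B)$.
By \eqref{eq:rhotheta}, the kernel $R_\theta$ is determined by $\calK$ and the law of $a$.
We may therefore compute the responses of both solutions from the same processes $a$, $b$ and $B$.
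Let $\Delta(t)=\sup_{s\le q\le t}\|\rho_\theta^{q,s}-\tilde\rho_\theta^{q,s}\|$.
The estimates leading to \eqref{eq:contract}, now with $a=\tilde a$ and $b=\tilde b$, give $\Delta(t)^2\le C\int_0^t\Delta(s)^2\de s$.
Hence $\Delta=0$, so $R_\theta=\tilde R_\theta$ and $\calK=\tilde\calK$. Since $R_\ell$ and $\tilde R_\ell$ are continuous, they agree as well.\qed

\end{document}
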